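# Short proofs for the two-sample optimality gap estimator in risk-averse stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Beesten, Koning and Morton estimate the optimality gap of a risk-averse stochastic program from two independent samples. Their main theorem says that this estimator is upward biased. We prove it directly from the definitions, by comparing the candidate solution with one fixed competitor. The proof uses no auxiliary results and no optimal solutions of the program, and so needs neither compactness nor semi-continuity. It streamlines a classical argument and introduces no new principle. We also prove, without epi-convergence theory, that the bias due to the second sample vanishes. For spectral risk measures, this replaces a finite support assumption by a sharp integrability condition.

**Keywords** Stochastic programming · Risk measures · Optimality gap · Sample splitting

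## 1 Introduction

We study the risk-averse stochastic program

$$
z^* := \inf_{x\in\mathcal X}\rho(f_x), \qquad\text{where}\qquad \rho(Y)=\inf_{u\in\mathcal U}\mathbb E[r(Y,u)]. \tag{1}
$$

Here, $\mathcal X$ and $\mathcal U$ are nonempty sets, $f_x$ is the random cost of decision $x$ under a distribution $\mathbb P$, and $r:\mathbb R\times\mathcal U\to\mathbb R$. Conditional value-at-risk (CVaR) and entropic risk are examples of such risk measures $\rho$. A candidate solution $\hat x\in\mathcal X$ has value $\hat z:=\rho(f_{\hat x})$ and *optimality gap*

$$
G:=\hat z-z^*.
$$

We assume that $\hat z$ and $z^*$ are finite and that the expectations in (1) exist, possibly as $+\infty$.

Monte Carlo confidence bounds on $G$ are built from estimators whose mean is at least $G$ [2,7]. Van Beesten, Koning and Morton [3] obtain such an estimator for (1) by fitting $u$ on a separate sample. Their main result, Theorem 1 of [3], establishes its upward bias. They also show, for two classes of risk measures, that the extra bias disappears as the separate sample grows.

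Section 2 defines the estimator and reviews the existing argument. Section 3 gives our proof of the main theorem, under weaker hypotheses. The original proof is already short and rests on the same two elementary inequalities, so the simplification is modest. The saving is larger in Section 4, where the law of large numbers replaces the epi-consistency theorem used in [3] to control the extra bias. None of our proofs invokes a result of [3].

## 2 Optimality gap estimators

### 2.1 Earlier work: risk-neutral case

For a sample $\mathcal S_n=(\omega^1,\dots,\omega^n)$, write $\mathbb E^n[Y]:=\frac1n\sum_{i=1}^n Y(\omega^i)$, and let $\mathbb E^{\mathcal S_n}$ denote expectation over the draw of $\mathcal S_n$. When $\rho=\mathbb E$, the usual gap estimator is $\mathbb E^n[f_{\hat x}]-\inf_x\mathbb E^n[f_x]$. Its upward bias follows from the fact that the mean of an infimum is at most the infimum of the means; see Mak, Morton and Wood [7] and Norkin, Pflug and Ruszczyński [8]. Our comparison with a fixed competitor is the standard device behind that fact.

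### 2.2 Risk-averse case: two samples

Define the population and sample objectives

$$
F(x,u):=\mathbb E[r(f_x,u)],\qquad F_n(x,u):=\mathbb E^n[r(f_x,u)],
$$

so that $\hat z=\inf_u F(\hat x,u)$ and $z^*=\inf_{x,u}F(x,u)$. As in [3], the draws in $\mathcal S_n$ may be dependent, provided that

$$
\mathbb E^{\mathcal S_n}[F_n(x,u)]=F(x,u)\qquad\text{for all }x\in\mathcal X,\ u\in\mathcal U. \tag{2}
$$

Let $\mathcal S_m$ be a second, *fresh* sample, with empirical mean $\mathbb E^m$. The estimator of [3] is given by

$$
\begin{aligned}
u_m^*&\in\operatorname*{argmin}_{u\in\mathcal U}\mathbb E^m[r(f_{\hat x},u)], &\qquad \hat z_{n,m}&:=F_n(\hat x,u_m^*),\\
z_n^*&:=\inf_{x,u}F_n(x,u), & G_{n,m}&:=\hat z_{n,m}-z_n^*.
\end{aligned}\tag{3}
$$

As there, we take $u_m^*$ to exist and these quantities to be measurable. Since $G_{n,m}\ge0$, its expectation is defined. The operator $\mathbb E^{\mathcal S_n}$ holds $\mathcal S_m$ fixed, so for independent samples it is the conditional expectation given $\mathcal S_m$.

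The argument in [3] first bounds the bias of the empirical risk measure (Lemma 1) and then that of $z_n^*$ (Proposition 1), each time by selecting sample and population minimizers. It then adds the observation that freezing $u$ overestimates the risk. Guigues, Shapiro and Cheng [4, Proposition 4.1] used that observation earlier in a multistage setting. Section 4 of [3] also points out that (1) is a risk-neutral problem in the pair $(x,u)$, and we adopt this view from the start.

## 3 A direct proof of upward bias

The idea is to bound the gap estimator from below, before taking its expectation, by a difference of two sample means. Condition (2) then evaluates both.

**Theorem 1 (Upward bias of $G_{n,m}$).** *Let $\mathcal S_n$ satisfy (2), and let $\mathcal S_m$ be independent of $\mathcal S_n$. Then*

$$
\mathbb E^{\mathcal S_n}[\hat z_{n,m}]\ge\hat z\qquad\text{and}\qquad \mathbb E^{\mathcal S_n}[G_{n,m}]\ge G.
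$$

*Proof.* By independence and (2), $\mathbb E^{\mathcal S_n}[\hat z_{n,m}]=F(\hat x,u_m^*)\ge\hat z$. Hence, for every fixed $(x,u)$ with $F(x,u)<\infty$,

$$
\mathbb E^{\mathcal S_n}[G_{n,m}]\ \ge\ \mathbb E^{\mathcal S_n}\big[\hat z_{n,m}-F_n(x,u)\big]\ \ge\ \hat z-F(x,u).
$$

The supremum of the right-hand side over $(x,u)$ is $\hat z-z^*=G$. ∎

*Remark 1.* Theorem 1 contains Theorem 1 of [3]. The latter further assumes that $\mathcal X$ is compact, that $\mathcal U$ is closed, that the integrand is lower semi-continuous, that the infima are attained, and that $\mathcal S_m$ satisfies the analog of (2). Our proof does not use the optimality of $u_m^*$ either, so any $\mathcal U$-valued statistic of $\mathcal S_m$ may replace it. The case $F(\hat x,u_m^*)=\infty$ is covered because the subtracted term $F_n(x,u)$ is integrable.

*Remark 2.* The only inequalities used are $F(\hat x,u_m^*)\ge\hat z$ and $z_n^*\le F_n(x,u)$, and each holds by the definition of an infimum. Little room remains for further shortening. The first inequality is equivalent to the theorem's first claim. When $\mathcal U$ is a single point and $r(y,u)=y$, the second claim is exactly the classical bound of [7,8], which any proof must therefore establish.

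## 4 Quality of $\hat z_{n,m}$

We next consider the bias that the fresh sample adds. Throughout this section, the hypotheses of Theorem 1 hold, and $\mathcal S_m$ consists of the first $m$ terms of an i.i.d. sequence from $\mathbb P$. This is also the setting of the theorem of King and Wets [6] on which the corresponding proofs in [3] rely. Put

$$
Y:=f_{\hat x},\qquad \varphi(u):=\mathbb E[r(Y,u)],\qquad \varphi_m(u):=\mathbb E^m[r(Y,u)].
$$

Then $u_m^*$ minimizes $\varphi_m$, and by (2) the bias of $\hat z_{n,m}$ is

$$
b_m:=\mathbb E^{\mathcal S_n}[\hat z_{n,m}]-\hat z=\varphi(u_m^*)-\inf\varphi\ \ge\ 0.
$$

### 4.1 Expectation quadrangle risk measures

For these risk measures [11], $\mathcal U=\mathbb R$ and $r(y,u)=u+v(y-u)$, with $v:\mathbb R\to\mathbb R$ convex. Proposition 2 of [3] treats them through epi-consistency [6] and results on cluster points of minimizers [12]. We need the law of large numbers at only three points. The argument adapts the familiar method of trapping the minimizer of a convex function; see Hjort and Pollard [5, Lemma 2]. Trapping it in a sublevel set avoids any uniqueness or boundedness assumption.

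**Proposition 1 (Vanishing bias, quadrangle).** *Let $\mathcal U=\mathbb R$, let $r(y,\cdot)$ be convex for every $y$, and let $\varphi$ be finite on $\mathbb R$. Then $b_m\to0$ with probability one.*

*Proof.* Fix $\varepsilon>0$. Being finite and convex, $\varphi$ is continuous, and $I:=\{u:\varphi(u)<\hat z+\varepsilon\}$ is a nonempty open interval. Choose $c\in I$. Each finite endpoint $a$ of $I$ satisfies $\varphi(a)=\hat z+\varepsilon>\varphi(c)$. By the strong law of large numbers, with probability one, for all large $m$,

$$
\varphi_m(a)>\varphi_m(c)\qquad\text{at each finite endpoint }a\text{ of }I. \tag{4}
$$

If $u_m^*\notin I$, then such an endpoint lies on the segment from $c$ to $u_m^*$. Convexity then gives $\varphi_m(a)\le\max\{\varphi_m(c),\varphi_m(u_m^*)\}=\varphi_m(c)$, contrary to (4). Thus $b_m<\varepsilon$ for all large $m$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

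The finiteness assumption is automatic for CVaR, where $v(t)=t^+/(1-\alpha)$, and for entropic risk, where $v(t)=(e^{\theta t}-1)/\theta$. In both cases, finiteness of $\varphi$ at one point implies finiteness everywhere.

Proposition 2 of [3] assumes that $v(0)=0$ and $v(t)>t$ for $t\neq0$, that $v(Y)$ and a subgradient at $u=0$ are integrable, and that $\varphi$ has bounded level sets. If the expectations in (2) are understood to be finite, Proposition 1 shows that these conditions can be dropped. If infinite expectations are allowed, they do not suffice.

*Example 1 (Finiteness is needed).* Let $v(t)=t+e^{t^2}-1$, so that $r(y,u)=y-1+e^{(y-u)^2}$. Let $Y=k$ with probability $k^{-3}e^{-k^2}$ for $k=2,3,\dots$, and let $Y=-1$ with the remaining probability, which exceeds $\frac12$. Both $v(Y)$ and $v'(Y)=1+2Ye^{Y^2}$ are integrable, and $\varphi(u)\ge-2+\frac12e^{(1+u)^2}$. So all the conditions just listed hold. However,

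$$
\mathbb E\big[Ye^{Y^2}\big]<\sum_{k\ge2}k^{-2}-\frac e2<0.
$$

Hence, with probability one, $\varphi_m'(0)=-2\,\mathbb E^m[Ye^{Y^2}]$ is eventually positive, which forces $u_m^*<0$. For $u<0$ the series $\sum_k k^{-3}e^{-2ku}$ diverges, so $\varphi(u)=\infty$. Thus $b_m=\infty$ for all large $m$.

### 4.2 Spectral risk measures

Now let $\rho(Y)=\int\operatorname{CVaR}_\alpha(Y)\,d\mu(\alpha)$, where $\mu$ is a probability measure on $[0,1)$, and suppose $Y\ge0$ as in [3]. Recall that $\operatorname{CVaR}_\alpha(Y)$ is the minimum over $s$ of $s+(1-\alpha)^{-1}\mathbb E[(Y-s)^+]$. The minimum is attained at the $\alpha$-quantile of $Y$ [10], and at $s=0$ if $\alpha=0$. By Tonelli's theorem, $\rho$ has the form (1), with $\mathcal U$ the non-negative $\mu$-integrable functions and

$$
r(y,u)=\int\Big(u(\alpha)+\frac{(y-u(\alpha))^+}{1-\alpha}\Big)\,d\mu(\alpha);
$$

see also [1,3].

Proposition 3 of [3] shows that $b_m\to0$ when $\mu$ has finite support, using epi-consistency in $L_2(\mu)$ and a diagonal argument. We instead bound $|\varphi_m-\varphi|$ uniformly by a Wasserstein distance. Prashanth and Bhat [9] use this distance in a similar way for plug-in risk estimates.

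**Proposition 2 (Vanishing bias, spectral).** *Suppose that $L:=\int(1-\alpha)^{-1}d\mu(\alpha)<\infty$, as is the case when $\mu$ has finite support. Then $b_m\to0$ with probability one.*

*Proof.* Let $H(t):=\mathbb P(Y>t)$, let $H_m$ be its empirical counterpart, and set $D_m:=\int_0^\infty|H_m-H|\,dt$. We have $\mathbb E[(Y-s)^+]=\int_s^\infty H\,dt$, and likewise for $\mathbb E^m$ and $H_m$. Therefore $|\varphi_m-\varphi|\le LD_m$ on $\mathcal U$. For every $u\in\mathcal U$,

$$
\varphi(u_m^*)\le\varphi_m(u_m^*)+LD_m\le\varphi_m(u)+LD_m\le\varphi(u)+2LD_m,
$$

so $b_m\le2LD_m$.

Since $r(y,u)\ge y$, we have $\int_0^\infty H\,dt=\mathbb E[Y]\le\hat z<\infty$. As in Scheffé's lemma, write

$$
D_m=2\int_0^\infty(H-H_m)^+\,dt+\big(\mathbb E^m[Y]-\mathbb E[Y]\big).
$$

With probability one, the integral tends to zero by the Glivenko–Cantelli theorem and dominated convergence, with dominating function $H$. The last term tends to zero by the strong law of large numbers. ∎

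The condition on $\mu$ cannot be weakened, even for bounded costs.

*Example 2 (Sharpness).* Suppose $L=\infty$, in which case $r$ may take the value $+\infty$. Let $Y$ be uniform on $[0,1]$, so that $\hat z\le1$, and let $u_m^*$ be the sample quantile function. With probability one, the largest fresh observation $M$ is below $1$. Since $0\le u_m^*\le M$,

$$
\varphi(u_m^*)\ge\mathbb E[(Y-M)^+]\int(1-\alpha)^{-1}d\mu(\alpha)=\infty.
$$

Thus $b_m=\infty$ for every $m$.
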